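\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf The Invertibility Problem of Stationary Stochastic Systems with Noisy Memory and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper asks when the noise driving a nonlinear system with delays and noisy memory can be recovered from the past of the state. We consider stationary solutions, exponentially fading memory, and an invertible diffusion coefficient that does not depend on the noisy memory. For stable systems with Lipschitz coefficients whose drift is smooth in the memory, with bounded derivatives, we prove that the noise is recoverable if and only if the top Lyapunov exponent of an explicit linear Volterra equation is nonpositive. The critical case is included, and the inverse equation need not be contractive. The criterion comes from an exact formula: half the mean-square filtering error of the normalized drift, plus a residual entropy rate, equals the sum of the positive Lyapunov exponents. The residual entropy vanishes when the drift is affine in the memory. As applications, we compare noise-adapted controls with state-adapted ones, compute a nonlinear filtering error in closed form, and decide the invertibility of smooth nonlinear moving averages with bounded derivatives and Gaussian innovations.

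\section{Introduction}

Stochastic control with \emph{noisy memory} was introduced by Dahl, Mohammed, \O ksendal and R\o se \cite{DMOR}. The coefficients of such a system depend on a stochastic integral of its own past. Li and Shi \cite{LS} recently gave this integral a general kernel, added a noisy memory of the control, and interpreted the result as a continuous-time \emph{autoregressive moving average} (ARMA, in short) model. In these works, as in the maximum principle of \cite{MSWZ} and the causal feedback theory of \cite{HW}, admissible controls are adapted to the Brownian motion. An investor, however, observes prices and not the Brownian motion. For an ordinary delay equation with invertible diffusion coefficient the difference is harmless, since the drift is a function of the observed path. With noisy memory, the drift depends on earlier noise, and that noise can be computed only if the earlier drift is known.

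In time series analysis this is the \emph{invertibility problem}. For a linear ARMA model the answer is classical: the innovations can be recovered from past observations exactly when the moving average polynomial has no root in the open unit disc. The formulas of Kolmogorov, Szeg\H{o} and Jensen express the loss of information through the roots inside the disc \cite{BD}.

The nonlinear problem goes back to Granger and Andersen \cite{GA}. Most later work studies the recursion obtained by solving the model for its innovation. It converges under contraction conditions \cite{SM}. Its behavior is governed by a Lyapunov exponent for bilinear models \cite{PT}, and for general models near the true innovations \cite{CT}; see also \cite{So}. A local analysis does not decide whether the noise is a function of the observations. A negative exponent does not by itself exclude a second, distant noise path that explains the same data, and a positive exponent does not by itself exclude a better estimator than the recursion. On a finite interval, \"Ust\"unel \cite{Us} characterized invertibility of an adapted shift by the equality of entropy and energy. To our knowledge, no necessary and sufficient dynamical criterion has been available for the nonlinear stationary problem.

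Let $W$ be a two-sided $n$-dimensional Brownian motion, and write $x_t=(x(t+s))_{s\le0}$ for the history of a path. We consider, for $t\in\R$,
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=b_0(x_t)\,dt+\sigma(x_t)\big[f(x_t,\kappa(t))\,dt+dW(t)\big],\\
\kappa(t)&=\int_{-\infty}^t\psi(t-s)g(x_s)\,dW(s),
\end{aligned}\right.
\end{equation}
where $x(t)\in\R^n$, $\kappa(t)\in\R^m$, and $\psi,g$ are matrix valued. Point and distributed delays are functionals of $x_t$. A state feedback may have been inserted in all coefficients, and $\kappa$ then collects the noisy memories of both the state and the control. Let $\cF_t$ be generated by the increments of $W$ up to time $t$, and $\cG_t$ by $x_t$.

\medskip
\textbf{Problem (I).} For a stationary solution of (\ref{sys}), decide whether it is \emph{invertible}, that is, whether $\cG_t=\cF_t$ for all $t$. If it is not, determine how much information is lost.
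\medskip

We measure the loss by
\begin{equation}\label{defI}
\cI:=\tfrac12\,\E\big|\beta(0)-\E[\beta(0)|\cG_0]\big|^2,\qquad \beta(t):=f(x_t,\kappa(t)).
\end{equation}
The answer involves the Lyapunov exponents $\lambda_1\ge\lambda_2\ge\cdots$ of the linear equation
\begin{equation}\label{lin}
e(t)=-f_\kappa(x_t,\kappa(t))\int_{-\infty}^t\psi(t-s)g(x_s)e(s)\,ds .
\end{equation}
The assumptions, stated in Section 2, require Lipschitz coefficients, exponentially fading memory, an invertible $\sigma$, smoothness of $f$ in $\kappa$ with bounded derivatives, and stability of (\ref{sys}). Under them we obtain the following results.

(1) \emph{A criterion.} The solution is invertible if and only if $\lambda_1\le0$ (Theorem \ref{main}). For sufficiency, $f$ need only be $C^1$ in $\kappa$, and stability is not needed (Theorem \ref{upper}).

(2) \emph{An entropy formula.} We prove that
\begin{equation}\label{formula}
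\cI+h=\sum_i\lambda_i^+ .
\end{equation}
Here $h\ge0$ is the rate at which an increasingly accurate measurement of $\beta$ adds information to the observed path. If $f$ is affine in $\kappa$, then $h=0$. In general $h$ can be positive.

(3) \emph{Applications.} A logarithmic investor who observes the state attains the growth rate of one who observes the noise if and only if $\lambda_1\le0$. For scalar systems with $\psi(t)=e^{-\nu t}$ we find $\cI=(-\nu-\E[gf_\kappa])^+$, although $f$ and $g$ are nonlinear. We also obtain the criterion for smooth nonlinear moving averages in discrete time.

Formula (\ref{formula}) is modeled on Ruelle's inequality \cite{Ru78} and Pesin's formula \cite{Pe,LY}. It has the shape of the escape rate formula of \cite{ER}, with the filtering error in place of the escape rate. The proof uses the relation between filtering error and mutual information \cite{Du,KZZ}, and Yomdin's reparametrization method \cite{Yo}. The use of that method to bound entropy from below by Lyapunov exponents follows Burguet \cite{Bu20}.

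Section 2 collects the assumptions and the known results that we use. Section 3 proves one inequality in (\ref{formula}) by comparison with a linear filter, and Section 4 proves the other. The main theorem is in Section 5 and the applications are in Section 6. Section 7 discusses the restrictions.

Throughout, $C$ is a constant that may change from line to line, and all $\sigma$-fields are completed. We write $\wedge^k$ for the $k$-th exterior power, $\mathrm{KL}$ for relative entropy, and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information.

\section{Problem statement and preliminaries}

The maps $b_0,\sigma,f,g$ may also depend measurably on $\vartheta(t)$, where $\vartheta$ is a measurable stationary ergodic process independent of $W$, for instance a seasonal phase. The whole path of $\vartheta$ is included in every $\cF_t$ and $\cG_t$. All bounds are uniform in $\vartheta$, which we omit from the notation. The joint time shift of $\vartheta$ and the increments of $W$ is ergodic.

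Fix $\mu>0$. Histories carry the norm $|x_t|_*=\sup_{s\le0}e^{\mu s}|x(t+s)|$. Let $\cH$ be the Hilbert space of functions $v:(-\infty,0]\to\R^n$ with
\[
\|v\|^2=\int_{-\infty}^0e^{2\mu s}|v(s)|^2ds<\infty .
\]

(\textbf{H2.1}) $\int_0^\infty e^{4\mu t}|\psi(t)|^2dt<\infty$. The maps $b_0,\sigma,g,f,\sigma f$ are Lipschitz in $(x_t,\kappa)$ and bounded at the origin, $\sigma^{-1}$ is bounded, and $f$ is $C^1$ in $\kappa$.

(\textbf{H2.2}) $x$ is an $(\cF_t)$-adapted solution of (\ref{sys}), jointly stationary with $\vartheta$ and the increments of $W$, and $\E\sup_{[0,1]}|x|^2<\infty$.

(\textbf{H2.3}) $f$ is $C^\infty$ in $\kappa$, each of its $\kappa$-derivatives of order at least one is bounded, and $f_\kappa$ is Lipschitz in $x_t$.

For deterministic $v\in\cH$, let $x^v=x$ on $(-\infty,0]$. For $t>0$, let $x^v$ solve (\ref{sys}) with the memory replaced by
\begin{equation}\label{pert}
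\kappa^v(t)=\int_{-\infty}^t\psi(t-s)g(x^v_s)\,dW(s)-\int_{-\infty}^0\psi(t-s)g(x_s)v(s)\,ds .
\end{equation}
Picard iteration gives a unique solution. Our last assumption says that such a perturbation does not grow exponentially. It corresponds to the root condition on the autoregressive polynomial.

(\textbf{H2.4}) As $T\to\infty$, $\ \E\sup_{[0,T]}|x^v-x|^2\le e^{o(T)}\|v\|^2$, uniformly in $v\in\cH$.

\begin{mypro}\label{exist}
Assume \textbf{(H2.1)}, with $\sigma$ constant and $b_0(x_t)=-x(t)/\tau+b_1(x_t)$. If $\tau>0$ is small enough, in terms of $\mu$, $\psi$ and the Lipschitz constants of $b_1,\sigma f,g$, then there is a solution satisfying \textbf{(H2.2)} and \textbf{(H2.4)}.
\end{mypro}

\begin{proof}
Put $\phi=b_1+\sigma f$ and write the equation as $x(t)=\int_{-\infty}^te^{-(t-s)/\tau}[\phi(s)ds+\sigma dW(s)]$. For $\tau\le1$, the Cauchy--Schwarz inequality gives
\[
\E\sup_{r\le t\le r+1}\Big|\int_{-\infty}^te^{-(t-s)/\tau}\phi(s)ds\Big|^2\le2\tau\sup_{s\le r+1}\E|\phi(s)|^2 .
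\]
Let $N(x)^2=\sup_r\E\sup_{[r,r+1]}|x|^2$. By It\^o's isometry, two processes $x,\tilde x$ give $\E|\phi-\tilde\phi|^2\le CN(x-\tilde x)^2$. For small $\tau$ we therefore have a contraction on the jointly stationary adapted processes with finite $N$. The same estimate on $[0,T]$, followed by $T\to\infty$, gives $N(x^v-x)\le C\|v\|$. This implies \textbf{(H2.4)}.
\end{proof}

From now on \textbf{(H2.1)} and \textbf{(H2.2)} are in force. Define $y$ by $y(0)=0$ and
\[
dy=\sigma(x_t)^{-1}\big(dx-b_0(x_t)dt\big)=\beta\,dt+dW .
\]
The increments of $y$ are observed. Conversely, $x$ solves the Lipschitz equation $dx=b_0\,dt+\sigma\,dy$. Hence
\begin{equation}\label{filt}
\cG_T=\cG_0\vee\sigma\big(y(t):0\le t\le T\big).
\end{equation}
Since $dW=dy-\beta\,dt$, the solution is invertible if and only if $\cI=0$.

Put
\[
(Kp)(t)=\int_{-\infty}^t\psi(t-s)g(x_s)p(s)\,ds,\qquad A_j=1+\sup_{j\le t\le j+1}|x_t|_*^2 .
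\]
The sequence $(A_j)$ is stationary and integrable, so $\max_{0\le j\le T}A_j=o(T)$ a.s. For $s\le t$ we have $|x_s|_*\le e^{\mu(t-s)}|x_t|_*$. Therefore
\begin{equation}\label{Kbound}
|(Kp)(t)|\le CA_j^{1/2}\|p_t\|,\qquad j\le t\le j+1 .
\end{equation}
Let $\Phi(t,s):e_s\mapsto e_t$ be the solution operator of (\ref{lin}) on $\cH$. Substituting $dW=dy-\beta\,dt$ in $\kappa$ leads to the \emph{inverse equation}
\begin{equation}\label{inv}
p(t)=f\big(x_t,Y(t)-(Kp)(t)\big),
\end{equation}
with a given $Y\in L^2_{\rm loc}$. Equation (\ref{lin}) is its linearization.

\begin{mylem}\label{bounds}
There is $c_1\ge1$ such that, for integers $s<t$ and $a=c_1\sum_{j=s}^{t-1}A_j$, we have $\|\Phi(t',s')\|\le e^a$ whenever $s\le s'\le t'\le t$. Under \textbf{(H2.3)}, the solution map $F:p_s\mapsto p_t$ of (\ref{inv}) is $C^\infty$, and for each $r\ge2$ there is $c_r\ge1$ such that
\begin{equation}\label{Fbound}
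\|DF\|\le e^a,\qquad \|D^iF\|\le e^{c_ra}\quad(2\le i\le r).
\end{equation}
The constants depend neither on the path $x$ nor on $Y$.
\end{mylem}

\begin{proof}
We have $\frac{d}{dt}\|e_t\|^2\le|e(t)|^2$. Together with (\ref{Kbound}), Gronwall's inequality gives the first bound, and Picard iteration gives unique solvability of (\ref{lin}) and (\ref{inv}). On a bounded interval, $K$ takes values in $L^\infty$, where $w\mapsto f(x_t,Y+w)-f(x_t,Y)$ is smooth. Thus $F$ is smooth by the implicit function theorem. The $i$-th derivative $p^{(i)}$ solves $p^{(i)}=-f_\kappa Kp^{(i)}+q_i$. Here $q_1=0$, and $q_i$ is a sum of products of a bounded derivative of $f$ with terms $Kp^{(l)}$, $l<i$. Induction on $i$ and Gronwall's inequality give (\ref{Fbound}).
\end{proof}

The operator $\Phi(t,0)$ is bounded below by $e^{-\mu t}$. It is the sum of a fixed shift of norm $e^{-\mu t}$ and an operator that factors through $L^\infty(0,t)$, which is Hilbert--Schmidt. The multiplicative ergodic theorem for quasi-compact cocycles therefore applies.

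\begin{mypro}\label{MET}
(see \cite{Ru82,Bl}) There are constants $\lambda_1\ge\lambda_2\ge\cdots$, only finitely many of them nonnegative, such that a.s.
\[
\lim_{t\to\infty}t^{-1}\log\|\wedge^i\Phi(t,0)\|=\lambda_1+\dots+\lambda_i .
\]
If $\lambda_i\ge0$ and $\lambda_i>\lambda_{i+1}$, then a.s.
\[
V_i=\big\{v:\limsup_{t\to\infty} t^{-1}\log\|\Phi(t,0)v\|\le\lambda_{i+1}\big\}
\]
is a closed subspace of codimension $i$. On every complement of $V_i$, the $i$-dimensional volume grows at the exponential rate $\lambda_1+\dots+\lambda_i$.
\end{mypro}

We write $\Lambda=\sum_i\lambda_i^+$. Two further known results are needed.

\begin{mypro}\label{girs}
(see \cite[Chapter 7]{LiS}) Let $d\eta=c\,dt+d\bar W$ on $[0,T]$, with $\eta(0)=0$. Here $\bar W$ is a Brownian motion in some filtration, $c$ is adapted, and $\E\int_0^T|c|^2dt<\infty$. Let $\mathcal K$ be contained in the initial $\sigma$-field. Then the expected relative entropy of the law of $\eta$ given $\mathcal K$, with respect to Wiener measure, is
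\[
\frac12\int_0^T\E\big|\E[c(t)\,|\,\mathcal K,\eta|_{[0,t]}]\big|^2dt .
\]
\end{mypro}

\begin{mypro}\label{alg}
(Yomdin--Gromov; see \cite{Bu08,PW}) Let $X\subset[-1,1]^d$ be a semialgebraic set of dimension at most $k$, and let $r\ge1$. Then $X$ is the union of the images of at most $C$ maps $(0,1)^l\to X$, $l\le k$, of class $C^r$, whose partial derivatives of orders $1,\dots,r$ are bounded by one. The constant $C$ depends only on $d$, $r$ and the number and degrees of the polynomials defining $X$.
\end{mypro}

\section{Comparison with a linear filtering problem}

We give the observer an additional, accurate measurement of the drift. Let $B$ be an independent two-sided Brownian motion in $\R^n$. For $0<\varepsilon<1$ put
\[
dZ=\beta\,dt+\varepsilon\,dB,\qquad Z(0)=0 .
\]
Let $\cG_t^\varepsilon$ be generated by $\cG_t$ and the increments of $Z$ up to time $t$. Define
\begin{equation}\label{defh}
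M(\varepsilon)=\E\big|\beta(0)-\E[\beta(0)|\cG^\varepsilon_0]\big|^2,\qquad
h(\varepsilon)=\lim_{T\to\infty}\frac1T\,I\big(\beta|_{[0,T]};Z|_{[0,T]}\,\big|\,\cG_T\big).
\end{equation}
The \emph{residual entropy} is $h=\lim_{\varepsilon\to0}h(\varepsilon)$.

\begin{mylem}\label{ident}
The limit $h(\varepsilon)$ exists, and $\cI+h(\varepsilon)=\frac12(1+\varepsilon^{-2})M(\varepsilon)$.
\end{mylem}

\begin{proof}
Let $\hat\beta(t)=\E[\beta(t)|\cG_t]$ and $\check\beta(t)=\E[\beta(t)|\cG_t,Z|_{[0,t]}]$. Denote by $Q,\hat Q,\check Q$ the integrals over $[0,T]$ of $\E|\beta|^2,\E|\hat\beta|^2,\E|\check\beta|^2$. All entropies below are expected relative entropies with respect to Wiener measure.

By (\ref{filt}) and Proposition \ref{girs}, given $\cG_0$ the pair $(y,Z/\varepsilon)$ has entropy $\frac12(1+\varepsilon^{-2})\check Q$, and $y$ has entropy $\frac12\hat Q$. By the chain rule, their difference is the entropy of $Z/\varepsilon$ given $\cG_T$. Given both $\cG_T$ and $\beta$, the entropy of $Z/\varepsilon$ is $\frac12\varepsilon^{-2}Q$. Subtracting, we obtain
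\[
I\big(\beta|_{[0,T]};Z|_{[0,T]}\,\big|\,\cG_T\big)=\tfrac12(1+\varepsilon^{-2})(Q-\check Q)-\tfrac12(Q-\hat Q).
\]
Here $Q-\hat Q=2\cI T$. By stationarity and martingale convergence, $\E|\beta(t)-\check\beta(t)|^2\to M(\varepsilon)$, so $(Q-\check Q)/T\to M(\varepsilon)$.
\end{proof}

It remains to show that $M(\varepsilon)/(2\varepsilon^2)\to\Lambda$. Write $f_\kappa(t)=f_\kappa(x_t,\kappa(t))$ and consider the linear moving average with random coefficients
\begin{equation}\label{linMA}
\zeta(t)=\int_{-\infty}^t\psi(t-s)g(x_s)\,dB(s),\qquad\gamma(t)=f_\kappa(t)\zeta(t),\qquad dR=\gamma\,dt+dB .
\end{equation}
Let $\hat\gamma$ be the conditional expectation of $\gamma(0)$ given $\cF_0$ and the increments of $R$ up to time $0$.

\begin{mylem}\label{linearize}
We have $M(\varepsilon)\le C\varepsilon^2$ and $\limsup_{\varepsilon\to0}\varepsilon^{-2}M(\varepsilon)\le\E|\gamma(0)-\hat\gamma|^2$.
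\end{mylem}

\begin{proof}
Since $dy-dZ=dW-\varepsilon\,dB$, the increments of $W-\varepsilon B$ are $(\cG^\varepsilon_t)$-adapted. Hence so are $\kappa-\varepsilon\zeta$ and $\beta^\varepsilon(t):=f(x_t,\kappa(t)-\varepsilon\zeta(t))$. Put $\gamma^\varepsilon=(\beta-\beta^\varepsilon)/\varepsilon$. Then $|\gamma^\varepsilon|\le C|\zeta|$, which proves the first claim. Moreover, $\gamma^\varepsilon(t)\to\gamma(t)$ in $L^2$ by dominated convergence. The increments of
\[
dR^\varepsilon:=\varepsilon^{-1}(dZ-\beta^\varepsilon dt)=\gamma^\varepsilon dt+dB
\]
are also $(\cG^\varepsilon_t)$-adapted, and they converge to those of $R$.

Let $\Gamma$ be a bounded function of $\vartheta$ and of finitely many increments of $W$ and $R$ before time $0$, continuous in these increments. Let $\Gamma^\varepsilon$ be the same function evaluated on $W-\varepsilon B$ and $R^\varepsilon$. Then $\beta^\varepsilon(0)+\varepsilon\Gamma^\varepsilon$ is $\cG_0^\varepsilon$-measurable, so
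\[
\varepsilon^{-2}M(\varepsilon)\le\E|\gamma^\varepsilon(0)-\Gamma^\varepsilon|^2\longrightarrow\E|\gamma(0)-\Gamma|^2 .
\]
Such variables $\Gamma$ approximate $\hat\gamma$ in $L^2$.
\end{proof}

\begin{mylem}\label{kalman}
$\E|\gamma(0)-\hat\gamma|^2\le2\Lambda$.
\end{mylem}

\begin{proof}
Condition on $\cF_\infty$, so that (\ref{linMA}) is Gaussian. This does not change estimates at time $t$, because the later increments of $W$ are independent of $\cF_t\vee\sigma(B)$.

Let $\mathcal E(t):\cH\to\R^n$ map $e_0$ to the value $e(t)$ of the solution of (\ref{lin}), and put $S_T=\int_0^T\mathcal E(t)^*\mathcal E(t)dt$. Let $\iota:L^2(-\infty,0)\to\cH$ be the inclusion, which is a contraction. Let $\omega$ be the white noise $dB$ on $(-\infty,0]$.

In the definition of $\gamma$, substitute $dB=dR-\gamma\,ds$ for $s>0$. Solving the resulting linear Volterra equation gives $\gamma(t)=\gamma^0(t)-\mathcal E(t)\iota\omega$, where
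\[
\gamma^0(t)=f_\kappa(t)\int_0^t\psi(t-s)g(x_s)\,d\bar R(s),\qquad d\bar R=dR-\gamma^0dt .
\]
These relations show that the increments of $R$ and $\bar R$ on $[0,t]$ determine each other. Moreover, $d\bar R=-\mathcal E(t)\iota\omega\,dt+dB$. This is a Gaussian regression, so the conditional covariance of $\omega$ at time $t$ is $(I+\iota^*S_t\iota)^{-1}$. The mean-square error in estimating $\gamma(t)$ is therefore
\[
\operatorname{tr}\big[\mathcal E(t)\iota(I+\iota^*S_t\iota)^{-1}\iota^*\mathcal E(t)^*\big]=\frac{dD_t}{dt},\qquad D_t:=\log\det(I+\iota^*S_t\iota).
\]
Observing the whole past of $R$ can only decrease this error, and the error is at most $\E[|\gamma(t)|^2|\cF_\infty]$. Thus, for integer $T$,
\begin{equation}\label{DT}
T\,\E|\gamma(0)-\hat\gamma|^2\le\E D_T,\qquad 0\le D_T\le C\sum_{j=0}^{T-1}A_j .
\end{equation}

Let $k'$ be the number of nonnegative exponents, and let $V=V_{k'}$, with $V_0=\cH$. By Proposition \ref{MET}, $V^\perp$ has an orthonormal basis $w_1,\dots,w_{k'}$ such that $w_i$ has growth rate at most $\lambda_i$. By the uniform boundedness principle, $\|\Phi(t,0)|_V\|$ decays exponentially. By (\ref{Kbound}), the same bounds hold for $\mathcal E(t)$. Hadamard's inequality now gives
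\[
D_T\le\log\det(I+S_T)\le\sum_{i=1}^{k'}\log\Big(1+\int_0^T|\mathcal E(t)w_i|^2dt\Big)+n\int_0^\infty\|\mathcal E(t)|_V\|^2dt .
\]
Hence $\limsup D_T/T\le2\Lambda$ a.s. By (\ref{DT}), the family $D_T/T$ is uniformly integrable, and the claim follows.
\end{proof}

Since $h(\varepsilon)\ge0$, the three lemmas give the following result.

\begin{mythm}\label{upper}
Under \textbf{(H2.1)} and \textbf{(H2.2)},
\[
\cI\le\limsup_{\varepsilon\to0}\frac{M(\varepsilon)}{2\varepsilon^2}\le\Lambda .
\]
In particular, the solution is invertible if $\lambda_1\le0$.
\end{mythm}

\section{The information carried by unstable memory}

In this section we assume \textbf{(H2.1)}--\textbf{(H2.4)} and $\Lambda>0$. We hide a small random parameter in the memory at time $0$. By stability, a good estimator of the drift remains good. On the other hand, the inverse equation expands volumes in the parameter at rate $\Lambda$, so an observer who keeps track of the drift must learn about the parameter at this rate. The rate of learning is bounded by the filtering error.

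\subsection{A volume estimate}

The inverse equation can fold the parameter set many times. The following weighted form of Yomdin's estimate controls this folding.

\begin{mylem}\label{yomdin}
Let $k\ge1$, $r\ge2$ and $0<\rho\le1$. For $0\le j<N$, let $F_j:\cH\to\cH$ be smooth and satisfy (\ref{Fbound}) with $a=a_j\ge0$, and let $z_{j+1}\in\cH$. Let $\xi_0:(0,1)^k\to\cH$ be affine with $\|D\xi_0\|\le\rho$, and put $\xi_{j+1}=F_j\circ\xi_j$. Call $j$ \emph{good} for $\theta$ if
\[
\rho e^{c_ra_j}\le1\quad\text{and}\quad\|\xi_{j+1}(\theta)-z_{j+1}\|\le\rho,
\]
and \emph{bad} otherwise. Put
\[
\chi(\theta)=\frac kr\sum_{j\ \rm good}a_j+kc_r\sum_{j\ \rm bad}a_j .
\]
Then, with a constant $C_{k,r}\ge1$ depending only on $k$ and $r$,
\[
\int_{(0,1)^k}\|\wedge^kD\xi_N(\theta)\|\,e^{-\chi(\theta)}d\theta\le C_{k,r}^N .
\]
\end{mylem}

\begin{proof}
In this proof $C$ depends only on $k$ and $r$. Coverings are understood up to null sets, which $C^1$ maps of $\R^k$ preserve. A \emph{chart of level $j$} is a $C^r$ map $\phi:(0,1)^k\to(0,1)^k$ with $\|D^i(\xi_j\circ\phi)\|\le\rho$ for $1\le i\le r$. The identity is a chart of level $0$. Dividing the cube into $q^k$ equal cubes, and rescaling each of them, multiplies derivatives of order $i$ by $q^{-i}$.

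Let $\phi$ be a chart of level $j$, and put $\Gamma=\xi_{j+1}\circ\phi$. The chain rule gives
\begin{equation}\label{faa}
\|D^i\Gamma\|\le C\big(\rho e^{a_j}+\rho^2e^{c_ra_j}\big),\qquad1\le i\le r .
\end{equation}
By subdivision, the image of $\phi$ is covered by at most $Ce^{kc_ra_j}$ charts of level $j+1$.

Fewer charts suffice for the points at which $j$ is good. If there are such points, (\ref{faa}) gives $\|D^r\Gamma\|\le C\rho e^{a_j}$. After a subdivision into at most $Ce^{ka_j/r}$ cubes, we may assume $\|D^r\Gamma\|\le\rho$. On each cube, let $P$ be the Taylor polynomial of $\Gamma$ of degree $r-1$ at the center. Then $\|D^i(\Gamma-P)\|\le C_0\rho$ for $0\le i\le r$, with $C_0=C_0(k,r)$. Put
\[
\tilde P=\frac{P-z_{j+1}}{(C_0+1)\rho}.
\]
At the good points $\|\tilde P\|\le1$. The coefficients of $\tilde P$ span a space of dimension at most $C$, so Proposition \ref{alg} applies to the set $\{(s,\tilde P(s)):\|\tilde P(s)\|\le1\}$. It yields at most $C$ maps $\varphi:(0,1)^k\to(0,1)^k$ covering the good points, such that the derivatives of $\varphi$ and $\tilde P\circ\varphi$ up to order $r$ are bounded by $C$. Since
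\[
\Gamma\circ\varphi=z_{j+1}+(C_0+1)\rho\,\tilde P\circ\varphi+(\Gamma-P)\circ\varphi,
\]
the derivatives of $\Gamma\circ\varphi$ of orders $1,\dots,r$ are bounded by $C\rho$. One more subdivision into $C$ cubes produces charts of level $j+1$. Their total number is at most $Ce^{ka_j/r}$.

Fix one of the $2^N$ patterns of good and bad indices. On the set of $\theta$ with this pattern $\chi$ is constant, and by induction the set is covered by at most $C^Ne^\chi$ charts of level $N$. By the area formula, the integral of $\|\wedge^kD\xi_N\|$ over the image of one chart is at most $\rho^k\le1$. Summing over the charts and the patterns proves the lemma.
\end{proof}

\subsection{A hidden perturbation of the memory}

Let $k$ be the number of positive exponents. Almost surely, $k$ independent samples of a nondegenerate Gaussian measure on $\cH$ span a complement of a given closed subspace of codimension $k$. By Proposition \ref{MET} and Fubini's theorem, there are therefore deterministic $v_1,\dots,v_k\in\cH$ with
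\begin{equation}\label{vol}
T^{-1}\log\|\Phi(T,0)v_1\wedge\dots\wedge\Phi(T,0)v_k\|\to\Lambda\quad\text{a.s.}
\end{equation}
Fix $\alpha>0$. For an integer horizon $T$, let $\theta$ be uniform on $(0,1)^k$ and independent of everything else, and put
\[
v(\theta)=e^{-\alpha T}\sum_{i=1}^k\theta_iv_i .
\]
A prime marks quantities computed along the solution (\ref{pert}) with $v=v(\theta)$, using the same $W$ and $B$. Thus $dy'=\beta'dt+dW$ and $dZ'=\beta'dt+\varepsilon\,dB$ on $[0,T]$. By \textbf{(H2.4)}, It\^o's isometry and (\ref{Kbound}),
\begin{equation}\label{close}
\E\sup_{[0,T]}|x'-x|^2+\sup_{0\le t\le T}\E|\kappa'(t)-\kappa(t)|^2\le e^{-2\alpha T+o(T)} .
\end{equation}

Let the \emph{data} $\mathcal D$ consist of $\vartheta$, the increments of $W$ before time $0$, and the paths $y',Z'$ on $[0,T]$. Since $dx'=b_0\,dt+\sigma\,dy'$, the path $x'$ is a functional of $\mathcal D$ alone. So is
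\[
Y(t)=\int_{-\infty}^0\psi(t-s)g(x_s)\,dW(s)+\int_0^t\psi(t-s)g(x'_s)\,dy'(s).
\]
We define these functionals under the reference law for which $(y',Z'/\varepsilon)$ is a Brownian motion independent of $\cF_0$ and $\theta$. By Proposition \ref{girs}, the actual law is absolutely continuous with respect to it.

For fixed data and \emph{every} value of $\theta$, let $p^\theta$ solve (\ref{inv}) along $x'$, with this $Y$ and with $p^\theta_0=v(\theta)$. At the true value of $\theta$ we have $p^\theta=\beta'$ on $(0,T]$. At that value, the Jacobian of $\theta\mapsto p_T^\theta\in\cH$ is
\begin{equation}\label{defJ}
J:=\|\wedge^kD_\theta p^\theta_T\|=e^{-k\alpha T}\|\Phi'(T,0)v_1\wedge\dots\wedge\Phi'(T,0)v_k\| .
\end{equation}

\begin{mylem}\label{jac}
$\liminf_{T\to\infty}T^{-1}\E\log^+J\ge\Lambda-k\alpha$.
\end{mylem}

\begin{proof}
In this proof $o(T)$ is meant in probability. We first show that
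\[
\Xi:=\max_{0\le s\le t\le T}\big\{\log\|\wedge^k\Phi(t,s)\|-\Lambda(t-s)\big\}=o(T),
\]
where $s,t$ are integers. For an integer $L$, let $X_i=(\log\|\wedge^k\Phi(iL+L,iL)\|-\Lambda L)^+$. Proposition \ref{MET} and the bound in Lemma \ref{bounds} give $\E X_0/L\to0$ as $L\to\infty$. Splitting $[s,t]$ into full blocks and two remainders, we get
\[
0\le\Xi\le\sum_{0\le i<T/L}X_i+2kc_1L\max_{0\le j<T}A_j .
\]
Markov's inequality proves the claim.

Let $\Delta=\max_{0\le j<T}\|\wedge^k\Phi'(j+1,j)-\wedge^k\Phi(j+1,j)\|$. Subtracting the two versions of (\ref{lin}) and applying Gronwall's inequality gives
\[
\|\Phi'(j+1,j)-\Phi(j+1,j)\|\le e^{C(A_j+A_j')}\Big(\sup_{[0,T]}|x'-x|+\|\kappa'-\kappa\|_{L^2(0,T)}\Big).
\]
By (\ref{close}), $\max_{0\le j<T}(A_j+A'_j)=o(T)$ and $\Delta\le e^{-\alpha T+o(T)}$. Expand the product of the $T$ one-step operators according to the number $i$ of difference factors. This yields
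\[
\|\wedge^k\Phi'(T,0)-\wedge^k\Phi(T,0)\|\le e^{\Lambda T+\Xi}\sum_{i=1}^T\big(Te^\Xi\Delta\big)^i\le e^{(\Lambda-\alpha)T+o(T)} .
\]
In view of (\ref{vol}), $T^{-1}\log J\to\Lambda-k\alpha$ in probability. Fatou's lemma completes the proof.
\end{proof}

A \emph{window estimator} $G(0)$ is a bounded $\R^n$-valued function of $\vartheta$ and of finitely many values of $x$ and increments of $Z$ in some interval $[-\ell,0]$, uniformly Lipschitz in these values and increments. Window estimators are dense in $L^2(\cG_0^\varepsilon)$. Let $G'(t)$ be the time shift of $G(0)$ evaluated on $(x',Z')$ for $t\ge\ell$, and let $G'(t)=0$ for $t<\ell$. By (\ref{close}), as $T\to\infty$,
\begin{equation}\label{Gclose}
\E|\beta'(t)-G'(t)|^2=\E|\beta(0)-G(0)|^2+o(1)\quad\text{uniformly in }t\in[\ell,T].
\end{equation}

\begin{mylem}\label{change}
Let $\mathsf J,\chi\ge0$ be measurable functions of $(\theta,\mathcal D)$, and let $C_T$ be a constant with $\int\mathsf Je^{-\chi}d\theta\le C_T$ for all data. Then, for every window estimator,
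\[
\E\log^+\mathsf J\le\frac T2(1+\varepsilon^{-2})\,\E|\beta(0)-G(0)|^2+\E\chi+\log(1+C_T)+o(T).
\]
If none of $G,\mathsf J,\chi$ involves the additional measurement, the factor $1+\varepsilon^{-2}$ can be omitted.
\end{mylem}

\begin{proof}
Let $\mathsf P$ be the law of $(\theta,\mathcal D)$, and let $\mathsf W$ be the reference law. Let $\mathsf Q$ be the Girsanov transform of $\mathsf W$ that gives $y'$ and $Z'$ the bounded drift $G'$. Its density does not involve $\theta$. Hence, under $\mathsf Q$, the parameter $\theta$ is uniform and independent of $\mathcal D$. Proposition \ref{girs} and the form of the Girsanov density give
\begin{align*}
\mathrm{KL}(\mathsf P\|\mathsf W)&\le\tfrac12(1+\varepsilon^{-2})\,\E\int_0^T|\beta'|^2dt,\\
\E_{\mathsf P}\log\frac{d\mathsf Q}{d\mathsf W}&=(1+\varepsilon^{-2})\,\E\int_0^T\big(\langle G',\beta'\rangle-\tfrac12|G'|^2\big)dt .
\end{align*}
Subtracting, we get $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac12(1+\varepsilon^{-2})\E\int_0^T|\beta'-G'|^2dt$.

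Now apply the inequality $\E_{\mathsf P}U\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^U$ to $U=\log(1+\mathsf Je^{-\chi})$. We have $U\ge\log^+\mathsf J-\chi$ and $\E_{\mathsf Q}e^U\le1+C_T$. The first claim follows from (\ref{Gclose}). For the second, remove $Z'$ from the data.
\end{proof}

\begin{mythm}\label{lower}
Under \textbf{(H2.1)}--\textbf{(H2.4)}, $\ \liminf_{\varepsilon\to0}M(\varepsilon)/(2\varepsilon^2)\ge\Lambda$.
\end{mythm}

\begin{proof}
We may assume $\Lambda>0$. Fix $r,L,\varepsilon,\alpha$, and put $\rho=\sqrt\varepsilon$. Choose a window estimator with
\[
\E|\beta(0)-G(0)|^2\le M(\varepsilon)+\varepsilon^3\le C\varepsilon^2 .
\]
For $T=NL$, apply Lemma \ref{yomdin} with
\[
\xi_j(\theta)=p^\theta_{jL},\qquad z_j=G'_{jL},\qquad a_j=c_1\sum_{i=jL}^{jL+L-1}A_i' .
\]
The maps $F_j$ are the solution maps of Lemma \ref{bounds}. They depend only on the data, as do $z_j$ and $a_j$. For large $T$ we have $\|D\xi_0\|\le\rho$. Thus Lemma \ref{change} applies with $\mathsf J=J$ and $C_T=C_{k,r}^N$.

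We estimate $\E\chi$. At the true value of $\theta$, with $t=jL$,
\[
\E\|\xi_j-z_j\|^2=e^{-2\mu t}\E\|v(\theta)\|^2+\int_0^te^{-2\mu(t-s)}\E|\beta'(s)-G'(s)|^2ds .
\]
By (\ref{Gclose}), this is at most $C\varepsilon^2$ for large $T$ and $j\ge j_0$, where $j_0$ does not depend on $T$. Let $a_j^0$ be defined like $a_j$, with $A_i$ in place of $A_i'$. By (\ref{close}), $\max_j\E|a_j-a_j^0|\to0$. Markov's inequality gives, for large $T$ and $j\ge j_0$,
\[
\mathbb P(j\text{ is bad})\le\pi_\varepsilon:=\frac{c_r(\E a_0^0+1)}{\log(1/\rho)}+C\varepsilon .
\]
Put $\delta_\varepsilon=\sup\{\E[a_0^0\mathbf 1_S]:\mathbb P(S)\le\pi_\varepsilon\}$. Since $a_0^0$ is integrable, $\delta_\varepsilon\to0$ as $\varepsilon\to0$ for fixed $r$ and $L$. By stationarity,
\[
\limsup_{N\to\infty}\frac{\E\chi}{T}\le\frac{kc_1\E A_0}{r}+\frac{kc_r\delta_\varepsilon}{L}.
\]
Lemmas \ref{jac} and \ref{change} now yield
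\[
\Lambda-k\alpha\le\tfrac12(1+\varepsilon^{-2})\big(M(\varepsilon)+\varepsilon^3\big)+\frac{kc_1\E A_0}{r}+\frac{kc_r\delta_\varepsilon}{L}+\frac{\log C_{k,r}}{L}.
\]
Let $\alpha\to0$, then $\varepsilon\to0$, then $L\to\infty$, and finally $r\to\infty$.
\end{proof}

\section{Entropy formula and invertibility criterion}

\begin{mythm}\label{main}
Let \textbf{(H2.1)}--\textbf{(H2.4)} hold.

(i) The residual entropy $h=\lim_{\varepsilon\to0}h(\varepsilon)$ exists, and $\cI+h=\sum_i\lambda_i^+$.

(ii) The solution is invertible if and only if $\lambda_1\le0$.

(iii) If $f$ is affine in $\kappa$, then $h=0$ and $\cI=\sum_i\lambda_i^+$.
\end{mythm}

\begin{proof}
Theorems \ref{upper} and \ref{lower} give $M(\varepsilon)/(2\varepsilon^2)\to\Lambda$. With Lemma \ref{ident}, this proves (i).

If the solution is invertible, then $\beta(0)$ is $\cG_0$-measurable. Hence $M(\varepsilon)=0$ for all $\varepsilon$, and so $\Lambda=0$. The converse is contained in Theorem \ref{upper}. This proves (ii).

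For (iii) we may assume $\Lambda>0$. For fixed data, the map $\theta\mapsto p_T^\theta$ is now affine. A change of variables gives
\[
\int J\exp\big(-\|p_T^\theta\|^2\big)d\theta\le\pi^{k/2}.
\]
By (\ref{close}), $\E\|p_T^\theta\|^2$ is bounded in $T$. Apply Lemma \ref{change} with $\mathsf J=J$, $\chi=\|p^\theta_T\|^2$ and a window estimator that does not involve $Z$. Together with Lemma \ref{jac}, this gives $\Lambda-k\alpha\le\frac12\E|\beta(0)-G(0)|^2$. Such estimators are dense in $L^2(\cG_0)$, so $\Lambda\le\cI$. Now use (i).
\end{proof}

\begin{Remark}
Assumption \textbf{(H2.4)} cannot be dropped. Take $n=1$, $\sigma=g=1$, $\psi=\mathbf 1_{[0,1]}$, $b_0(x_t)=-x(t)$ and
\[
f(x_t,\kappa)=-2\Big[\kappa-x(t)+x(t-1)-\int_{t-1}^tx(s)ds\Big].
\]
The stationary Ornstein--Uhlenbeck process solves (\ref{sys}) with $\beta=0$, so it is invertible. However, (\ref{lin}) reads $e(t)=2\int_{t-1}^te(s)ds$, which has an exponentially growing solution. This is the analogue of a common unstable root of the two polynomials of an ARMA model.
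\end{Remark}

\begin{Remark}
Part (ii) concerns the equality of $\sigma$-fields. When $\lambda_1\le0$, martingale convergence shows that the best estimate of an increment of the noise from a long observation window converges in $L^2$. We do not claim that the recursion (\ref{inv}) converges from every initial guess.
\end{Remark}

\section{Applications}

\subsection{Noise-adapted controls and state-adapted controls}

Regard $dy$ as the vector of normalized excess returns in a market with extended mixed delays. A small investor with strategy $u$ has wealth $dV=V\langle u,dy\rangle$, $V(0)=1$, and maximizes
\[
\liminf_{T\to\infty}T^{-1}\E\log V(T).
\]
Strategies are progressively measurable and satisfy $\E\int_0^T|u|^2dt<\infty$ for all $T$. Let $r_W$ and $r_x$ be the values over $(\cF_t)$-adapted and $(\cG_t)$-adapted strategies, respectively. The link between additional logarithmic utility and information is classical; see \cite{AIS}. The next result expresses it through the dynamics.

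\begin{mythm}\label{control}
Let \textbf{(H2.1)}--\textbf{(H2.4)} hold.

(i) We have $r_W-r_x=\cI=\Lambda-h$. This loss vanishes if and only if $\lambda_1\le0$, and it equals $\Lambda$ when $f$ is affine in $\kappa$.

(ii) If $\lambda_1\le0$, every noise-adapted control is state-adapted. If $\lambda_1>0$, no control $u(t)=U(x_t,\kappa(t))$ with $U$ Borel and injective in $\kappa$ is state-adapted.
\end{mythm}

\begin{proof}
It\^o's formula gives $\E\log V(T)=\frac12\E\int_0^T(|\beta|^2-|u-\beta|^2)dt$. The optimal strategies are therefore $\beta(t)$ and $\E[\beta(t)|\cG_t]$, and (i) follows from Theorem \ref{main}.

The first claim in (ii) is Theorem \ref{main}(ii). For the second, suppose that $U(x_0,\kappa(0))$ is $\cG_0$-measurable. By injectivity, the law of $\kappa(0)$ given $\cG_0$ is a Dirac mass. Hence $\cI=0$, and so $\lambda_1\le0$.
\end{proof}

Part (ii) applies in particular when the control $U(x_t,\kappa(t))$ acts on the drift, provided that the closed loop has the form (\ref{sys}) and satisfies the assumptions. The exponent is then that of the closed loop.

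\subsection{A solvable example}

\begin{mythm}\label{expo}
Let \textbf{(H2.1)}--\textbf{(H2.4)} hold. Suppose that $x,\kappa,g$ are scalar and $\psi(t)=e^{-\nu t}$. Then $h=0$ and
\[
\tfrac12\,\E\big|\beta(0)-\E[\beta(0)|\cG_0]\big|^2=\Big(-\nu-\E\big[g(x_0)f_\kappa(x_0,\kappa(0))\big]\Big)^+ .
\]
\end{mythm}

\begin{proof}
Let $\lambda_*$ be the expression whose positive part appears on the right. If $e$ solves (\ref{lin}), then $w=Ke$ satisfies
\[
\dot w=-(\nu+gf_\kappa)w,\qquad e=-f_\kappa w .
\]
If $w(0)=0$, then $e$ vanishes for $t>0$, so $\lambda_2<0$. Otherwise $w$ has growth rate $\lambda_*$, by the ergodic theorem. If $\lambda_*>0$, then a.s. $g(x_s)\ne0$ on a set of negative times of positive measure, so $w(0)\ne0$ for some initial history. Using $|e|\le C|w|$ and (\ref{Kbound}), we conclude that $\Lambda=\lambda_*^+$.

By Theorem \ref{main}(i), it remains to prove $\cI\ge\lambda_*$ when $\lambda_*>0$. Use the construction of Section 4.2, with $k=1$. By (\ref{vol}), $(Kv_1)(0)\ne0$ a.s. For fixed data, put $\kappa^\theta(t)=Y(t)-(K'p^\theta)(t)$. Then
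\[
\partial_\theta\kappa^\theta(T)=-e^{-\alpha T}(Kv_1)(0)\exp\Big(-\int_0^T\big[\nu+g(x_t')f_\kappa(x_t',\kappa^\theta(t))\big]dt\Big).
\]
The sign of this expression does not depend on $\theta$. Hence $\mathsf J=|\partial_\theta\kappa^\theta(T)|$ and $\chi=\kappa^\theta(T)^2$ satisfy $\int\mathsf Je^{-\chi}d\theta\le\sqrt\pi$. By (\ref{close}), $\E\chi$ is bounded and $T^{-1}\log\mathsf J\to\lambda_*-\alpha$ in probability. Lemma \ref{change}, without the additional measurement, gives $\lambda_*-\alpha\le\cI$. Let $\alpha\to0$.
\end{proof}

For instance, take the noisy memory of the state from \cite{LS} with an exponential kernel:
\[
dx(t)=\Big[\frac{\bar x-x(t)}{\tau}+c\int_{-\infty}^te^{-\nu(t-s)}x(s)\,dW(s)\Big]dt+dW(t).
\]
For small $\tau$, Proposition \ref{exist} applies, and $\E x(0)=\bar x$. Thus $\cI=(-\nu-c\bar x)^+$, and the solution is invertible exactly when $c\bar x\ge-\nu$.

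\subsection{Nonlinear moving averages}

\begin{mythm}\label{MA}
Let $(\epsilon_j)_{j\in\mathbb Z}$ be independent standard normal variables. Let $\varphi:\R^q\to\R$ be smooth, with each derivative of order at least one bounded, and put
\[
X_j=\epsilon_j+\varphi(\epsilon_{j-1},\dots,\epsilon_{j-q}).
\]
Then $\epsilon_0$ is measurable with respect to $\sigma(X_j:j\le0)$ if and only if the recursion
\begin{equation}\label{comp}
\bar e_j=-\sum_{i=1}^q\partial_i\varphi(\epsilon_{j-1},\dots,\epsilon_{j-q})\,\bar e_{j-i}
\end{equation}
has nonpositive top Lyapunov exponent. For $q=1$ the condition is $\E\log|\varphi'(\epsilon_0)|\le0$.
\end{mythm}

\begin{proof}
Let $\vartheta(t)=t+\vartheta(0)$ modulo $q+1$, with $\vartheta(0)$ uniform on $[0,q+1)$. Put $I_j=[j-\vartheta(0),j+1-\vartheta(0))$, and let $\epsilon_j$ be the increment of a scalar $W$ over $I_j$. For $s\in I_j$, let $g$ be the unit vector of $\R^{q+1}$ with index $j$ modulo $q+1$. Take $\psi=\mathbf 1_{[0,q+1]}I$.

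For $t\in I_j$ and $1\le i\le q$, the component of $\kappa(t)$ with index $j-i$ equals $\epsilon_{j-i}$. We can therefore choose $f$ so that $\beta=\varphi(\epsilon_{j-1},\dots,\epsilon_{j-q})$ on $I_j$. Take $\sigma=1$ and $b_0(x_t)=-x(t)$. The stationary solution is $x(t)=\int_{-\infty}^te^{s-t}dy(s)$, and $|x^v-x|\le C\|v\|$. Thus \textbf{(H2.1)}--\textbf{(H2.4)} hold.

On $I_j$, the increments of $y$ are equivalent to $X_j$ together with the Brownian bridge of $W$. These bridges and $\vartheta(0)$ are independent of $(\epsilon_j)$. Hence $x$ is invertible if and only if $\epsilon_0$ is measurable with respect to $\sigma(X_j:j\le0)$.

Finally, on each $I_j\subset(0,\infty)$ a solution of (\ref{lin}) is constant, and the integrals $\bar e_j=\int_{I_j}e$ solve (\ref{comp}) with arbitrary initial values. So $\lambda_1$ is the maximum of $-\mu$ and the top exponent of (\ref{comp}). Apply Theorem \ref{main}(ii).
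\end{proof}

\begin{Remark}
The term $h$ in (\ref{formula}) cannot be omitted. In the above construction take $q=1$ and $\varphi(w)=\sin(cw)$. Then $\cI\le\frac12$, while $\Lambda=(\log c+\E\log|\cos(c\epsilon_0)|)^+\to\infty$ as $c\to\infty$. Hence $h>0$ for large $c$.
\end{Remark}

\section{Concluding remarks}

For smooth, stable, stationary systems with noisy memory, the sign of one Lyapunov exponent decides whether the state carries the same information as the noise. The sum of the positive exponents splits exactly into a filtering loss and a residual entropy.

Several restrictions remain. The diffusion coefficient is invertible and does not depend on the noisy memory, whereas \cite{LS} allows such dependence; the quadratic variation of the state then becomes a second observation. The memory fades exponentially. The necessity of $\lambda_1\le0$ is proved only for drifts that are smooth in the memory. Finally, $h$ is defined by (\ref{defh}). We expect it to equal the Kolmogorov--Sinai entropy of the system relative to the observed path, but this is not proved here.

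\end{document}
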